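# An Exact Criterion for Almost Sure Herding under Random Actions with a Drifting Agent and Non-Increasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Random Actions model on a finite network in which one agent, the leader, ignores the others and influences all of them, directly or indirectly. The leader is said to drift if it takes action 1 with a probability $f[n]\to0$. Earlier work shows that the opinions then converge to 0 in probability. We determine when they converge almost surely. For non-increasing, non-summable step sizes $\alpha_n$ and any prescribed sequence of leader actions, we give a necessary and sufficient condition for each agent. The network enters only through the agent's depth $d$, the length of the longest walk to it from the leader. For $f[n]=(n+1)^{-\gamma}$ with $0<\gamma<1$, the condition is $\alpha_n=o(L_d(n)/\log n)$, where $L_d$ is the $d$-fold iterated logarithm and $L_\infty=1$. Finally, for a constant step size and non-increasing $f$, we find the exact almost sure set of limit points of the opinions.

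## I. Introduction

Models of opinion dynamics describe how local influence produces collective behavior; see [1] for a survey. In the DeGroot model [2], agents repeatedly average the opinions of their neighbors. In the Random Actions (RA) model of Leshem and Scaglione [3], opinions are private. Agent $k$ reveals only an action $A_k[n]\sim\mathrm{Bernoulli}(X_k[n])$, and

$$\boldsymbol X[n+1]=(1-\alpha)\boldsymbol X[n]+\alpha\boldsymbol T\boldsymbol A[n],\tag{1}$$

where $\boldsymbol T$ is a stochastic trust matrix and $\alpha\in(0,1)$ is the step size.

A recurring question is what agents who ignore their neighbors do to the rest of a network [4], [5]. Abrahamsson, Danev and Larsson [6] studied (1) with a strongly connected set of ordinary agents and one such agent. This agent is either *stubborn*, always taking action 0, or *drifting*, taking action 1 with a given probability $f[n]\to0$. In both cases they proved that all opinions tend to 0 in probability, and they asked whether the convergence is almost sure. They later proved almost sure convergence for a stubborn agent, also in reducible networks [7]. That result does not extend to a drifting agent (see Section V).

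With time-dependent steps $\alpha_n$, the model is a network of reinforced stochastic processes. Aletti, Crimaldi and Ghiglietti [8] characterized synchronization in such networks. They also obtained almost sure convergence under a fixed forcing towards 0, which corresponds to a stubborn agent; see [9] for further work on forcing. The recursion is moreover a stochastic approximation scheme. There, bounded martingale noise is known to average out almost surely if $\sum_ne^{-\varepsilon/\alpha_n}<\infty$ for every $\varepsilon>0$ [10, Section 4]. That condition takes no account of the leader or of the network. The necessary and sufficient conditions in [11] concern the realized noise, which here is produced by the opinions under study.

## II. Contributions

We strengthen [6, Propositions 2 and 3] to a characterization of almost sure herding. We assume only that the leader influences every agent, directly or indirectly, and that the steps are non-increasing and non-summable.

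Proposition 1 gives the criterion for an arbitrary prescribed sequence of leader actions. It depends on the trust matrix only through the depth of the agent. Proposition 2 turns it into explicit tests for a drifting agent. For the strongly connected networks of [6] and any $f[n]\to0$, herding is almost sure if and only if

$$\sum_nf[n]e^{-\varepsilon/\alpha_n}<\infty\quad\text{for every }\varepsilon>0.$$

For a constant step this is the elementary Borel–Cantelli condition $\sum_nf[n]<\infty$. For vanishing steps, each depth has its own threshold, as Table I shows.

**Table I.** Conditions for $X_k[n]\to0$ when $f[n]=(n+1)^{-\gamma}$, $0<\gamma<1$, and the steps are non-increasing and non-summable.

| Depth of agent $k$ | Almost surely, if and only if | In probability |
|---|---|---|
| 1 | $\alpha_n\to0$ | always |
| 2 | $\alpha_n=o(\log\log n/\log n)$ | always |
| 3 | $\alpha_n=o(\log\log\log n/\log n)$ | always |
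| $\infty$ | $\alpha_n=o(1/\log n)$ | always |

Proposition 3 describes how herding fails in the original constant-step model. For non-increasing $f$, it identifies all limit points of the opinion vector and gives a formula for $\limsup_nX_k[n]$.

Several tools are borrowed. Weighted sums of opinions are used in [3], [6], and our time blocks are standard in stochastic approximation [10]. The exponential supermartingale is of Freedman's type [12]. The inequality for its weights is modeled on the equation for the Laplace transform of a Poisson cluster [13], [14]. The ancestral lines in Lemma 5 adapt the duality of the voter model [15].

## III. Models and Definitions

Agent 1 is the *leader*, and $\mathcal O=\{2,\dots,K\}$ is the set of *ordinary* agents. The trust matrix

$$\boldsymbol T=(t_{kl})=\begin{bmatrix}1&\mathbf 0\\ \boldsymbol r&\boldsymbol Q\end{bmatrix}$$

is stochastic, and $\tau$ is its smallest positive entry. If $t_{kl}>0$, we say that $k$ *trusts* $l$ and draw an edge from $l$ to $k$. Taking action 1 is called a *dissent*.

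### A. The RA Model with a Prescribed Leader

The leader's actions $A_1[0],A_1[1],\dots$ form a fixed sequence in $\{0,1\}$. The ordinary opinions $\boldsymbol Y[n]=(X_k[n])_{k\in\mathcal O}$ start at any point of $[0,1]^{K-1}$ and obey

$$X_k[n+1]=(1-\alpha_n)X_k[n]+\alpha_n\sum_{l=1}^Kt_{kl}A_l[n].\tag{2}$$

Let $\mathcal F_n$ be generated by the actions before time $n$. Given $\mathcal F_n$, the actions at time $n$ are independent, with $A_k[n]\sim\mathrm{Bernoulli}(X_k[n])$ for $k\in\mathcal O$. We always assume:

* **(A1)** $1>\alpha_0\ge\alpha_1\ge\dots>0$ and $\sum_n\alpha_n=\infty$.
* **(A2)** There is a directed path from the leader to every ordinary agent.

By (A2), all row sums of $\boldsymbol Q^K$ are below 1, so $\boldsymbol Q$ has spectral radius below 1. Put $\boldsymbol v^T=\mathbf 1^T(\boldsymbol I-\boldsymbol Q)^{-1}$ and $c=1/(4\max_lv_l)$. Then $v_l\ge1$, $c\le1/4$, and, entrywise,

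$$\boldsymbol v^T\boldsymbol Q=\boldsymbol v^T-\mathbf 1^T\le(1-4c)\boldsymbol v^T.\tag{3}$$

The leader's running average is defined by $Z[0]=0$ and

$$Z[n+1]=(1-\alpha_n)Z[n]+\alpha_nA_1[n].$$

Comparison with (2) gives $X_k[n]\ge t_{k1}Z[n]$. At each dissent of the leader, $Z[n+1]\ge\alpha_n$.

### B. The RA Model with a Drifting Agent

Here the leader draws its actions $A_1[n]\sim\mathrm{Bernoulli}(f[n])$ independently, without regard to the network, where $f$ is deterministic and $f[n]\to0$. Conditioning on all these actions gives the prescribed model. The case $f\equiv0$ is a stubborn agent.

### C. Depth and Iterated Logarithms

Consider the directed walks from the leader to $k\in\mathcal O$ whose nodes after the first are ordinary. The *distance* $\ell_k$ is the minimum of their lengths, and the *depth* $d_k$ is the supremum. If $k$ trusts $l\in\mathcal O$, then $d_k\ge d_l+1$.

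We have $d_k=1$ exactly when $t_{k1}=1$. We have $d_k=\infty$ exactly when $k$ is reachable from a cycle of ordinary agents, self-loops included; otherwise $d_k<K$. If $\boldsymbol Q$ is irreducible and non-zero, all depths are infinite.

Let $L(x)=\max\{1,\log x\}$ and let $L_q$ be its $q$-fold iterate. Set $L_\infty\equiv1$ and $\infty-1=\infty$. Each $L_q$ is non-decreasing, and induction on $q$ gives

$$L_q(Cx)\le CL_q(x)\qquad(C\ge1,\ x>0).\tag{4}$$

## IV. Results

We begin with a prescribed leader.

**Proposition 1.** *Assume (A1) and (A2), let the leader be prescribed, and let $k\in\mathcal O$ have depth $d$. Then $X_k[n]\to0$ almost surely if both of the following hold:*

1. *$Z[n]\to0$;*
2. *either $d=1$, or for every $\varepsilon>0$,*

$$\sum_{n:\,A_1[n]=1}\exp\left(-\frac{\varepsilon}{\alpha_n}L_{d-1}\Big(\frac1{Z[n+1]}\Big)\right)<\infty.\tag{5}$$

*If either condition fails, then $\limsup_nX_k[n]>0$ almost surely.*

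The proof needs some notation. Put $b=(1-\alpha_0)^{2/\alpha_0}$. Concavity of the logarithm gives $1-x\ge(1-\alpha_0)^{x/\alpha_0}$ on $[0,\alpha_0]$. Hence

$$\prod_{n\in J}(1-\alpha_n)\ge b\quad\text{whenever}\quad\sum_{n\in J}\alpha_n\le2.\tag{6}$$

For $j\ge0$, let $n_j$ be the first $n$ with $\sum_{s<n}\alpha_s\ge j$. The steps in the *block* $I_j=\{n_j,\dots,n_{j+1}-1\}$ sum to a number in $[1-\alpha_0,2]$. Put $p_j=\sum_{n\in I_j}\alpha_nA_1[n]$. We have

$$bp_j\le Z[n_{j+1}]\le e^{-(1-\alpha_0)}Z[n_j]+p_j,$$

and $Z[n]\le Z[n_j]+p_j$ for $n\in I_j$. Therefore

$$Z[n]\to0\iff p_j\to0.\tag{7}$$

To handle sudden drops in the step size, define

$$\kappa=e^{-c(1-\alpha_0)/2},\qquad H_0=1,\qquad H_{j+1}=\max\{\kappa H_j,\alpha_{n_j}\}.$$

The sequence $H_j$ is non-increasing. Call $j$ *regular* if $\alpha_{n_{j+1}}\ge\kappa H_{j+1}$. Then

$$1/H_{j+1}\ge\kappa/\alpha_n\qquad(j\text{ regular},\ n\in I_j).\tag{8}$$

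If $j$ is irregular, then $H_{j+2}=\kappa H_{j+1}$. Thus $H_{j+1}$ decreases geometrically along the irregular indices, and for every $\varepsilon>0$,

$$\sum_{j\text{ irregular}}e^{-\varepsilon/H_{j+1}}\le\frac1\varepsilon\sum_{j\text{ irregular}}H_{j+1}<\infty.\tag{9}$$

Finally, let $J_h=\{n:2^{-h-1}<\alpha_n\le2^{-h}\}$ for $h\ge0$. By (A1), each $J_h$ is an interval of integers.

We use four lemmas, whose proofs are deferred to the appendix. The first two bound opinions from above, and the last two from below.

**Lemma 1.** *Let $W\ge0$ be a random variable with $\mathbb Ee^W\le e^x$. If $y>0$ and $y\ge2x$, then $\mathbb P(W\ge y)\le(2x/y)e^{-y/2}$.*

**Lemma 2.** *Let $d=d_k\ge2$ and $\varepsilon>0$. There are $\eta,g_0>0$ with the following property. Fix $n\ge1$ and put $w_s=\prod_{s<i<n}(1-c\alpha_i)$ for $-1\le s<n$. If*

$$w_{-1}+\sum_{s=0}^{n-1}\alpha_sw_sA_1[s]\le g\le g_0\quad\text{and}\quad\max_{0\le s<n}\alpha_sw_s\le a,$$

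*then*

$$\mathbb P(X_k[n]\ge\varepsilon)\le\frac{\sqrt g}{\eta}\exp\Big(-\frac\eta aL_{d-1}(1/g)\Big).$$

**Lemma 3.** *For $k,l\in\mathcal O$, almost surely $\limsup_nX_k[n]\ge b^2t_{kl}\limsup_nX_l[n]$.*

**Lemma 4.** *Let $d=d_k\ge2$ and $\varepsilon>0$. There are $\zeta>0$ and $h_0$ with the following property. If $h\ge h_0$, $N=2^h$, both $n$ and $n+N$ lie in $J_h$, and $A_1[n]=1$, then*

$$\mathbb P(X_k[n+N]\ge\zeta\mid\mathcal F_n)\ge\exp\big(-\varepsilon NL_{d-1}(1/Z[n+1])\big).$$

We also use the conditional Borel–Cantelli lemma in the following form. Suppose that trials occupy disjoint time intervals, and that trial $i$ succeeds with probability at least $q_i$ given the past. If the $q_i$ are deterministic and $\sum_iq_i=\infty$, then almost surely infinitely many trials succeed. Indeed, all trials from $i_0$ on fail with probability at most $\prod_{i\ge i_0}(1-q_i)$, which is 0.

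*Proof of Proposition 1.* If $d=1$, then $X_k[n]-Z[n]=X_k[0]\prod_{s<n}(1-\alpha_s)\to0$, which proves the claim. Let $d\ge2$.

*Sufficiency.* Assume conditions 1 and 2, and fix $\varepsilon>0$. Put $p_{-1}=1$, $C=1/(1-\kappa)$ and

$$G_j=C\max_{-1\le i<j}\kappa^{j-1-i}p_i.$$

By (7), $G_j\to0$. We apply Lemma 2 at $n=n_j$. The product of $1-c\alpha_s$ over any block is at most $\kappa^2$. Hence $w_{-1}\le\kappa^{2j}$, and $w_s\le\kappa^{2(j-1-i)}$ for $s\in I_i$ with $i<j$. It follows that

$$w_{-1}+\sum_{s=0}^{n_j-1}\alpha_sw_sA_1[s]\le\sum_{i=-1}^{j-1}\kappa^{2(j-1-i)}p_i\le G_j,\qquad\max_{0\le s<n_j}\alpha_sw_s\le H_j.$$

For all large $j$ we therefore have

$$\mathbb P(X_k[n_j]\ge\varepsilon)\le\frac{\sqrt{G_j}}\eta\exp\Big(-\frac\eta{H_j}L_{d-1}(1/G_j)\Big).\tag{10}$$

Let $i=i(j)$ attain the maximum in $G_j$. Then $p_i>0$ and

$$G_j\le Cp_i,\qquad G_j\le2C\kappa^{j-1-i},\qquad H_j\le H_{i+1}.$$

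Group the indices $j$ by the value of $i(j)$, and sum a geometric series in each group. This shows that the bounds (10) are summable provided that

$$\sum_{i\ge0:\,p_i>0}\exp\left(-\frac\eta{H_{i+1}}L_{d-1}\Big(\frac1{Cp_i}\Big)\right)<\infty.\tag{11}$$

By (9), the irregular $i$ contribute a finite amount to (11). For a regular $i$ with $p_i>0$, let $n$ be the time of the leader's last dissent in $I_i$. Then $Z[n+1]\ge bp_i$ by (6), so (4) gives

$$L_{d-1}(1/Z[n+1])\le(C/b)\,L_{d-1}(1/(Cp_i)).$$

By (8), term $i$ of (11) is thus at most term $n$ of (5), taken with the parameter $\eta\kappa b/C$. Different $i$ give different $n$, so (11) holds.

The first Borel–Cantelli lemma now gives $X_k[n_j]\to0$ almost surely. By (2) and (6), $X_k[n]\le X_k[n_{j+1}]/b$ for $n\in I_j$. Hence the whole sequence tends to 0.

*Necessity.* Suppose that condition 1 fails. The first ordinary agent $l$ on a path from the leader to $k$ satisfies $X_l[n]\ge\tau Z[n]$. Applying Lemma 3 along the path gives $\limsup_nX_k[n]>0$ almost surely.

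Suppose instead that condition 1 holds and that (5) diverges for some $\varepsilon$. Denote its terms by $e_n$. The leader dissents infinitely often, and $\alpha_n\le Z[n+1]$ at those times. Hence $\alpha_n\to0$, and every $J_h$ is finite.

For a dissent time $n\in J_h$, put $N=2^h$ and

$$q_n=\exp\big(-\tfrac\varepsilon2NL_{d-1}(1/Z[n+1])\big).$$

Then $e_n\le q_n^2\le e^{-\varepsilon N}$. For large $h$ we also have $q_n\le1/N$, and so $q_n\ge Ne_n$.

Discard the times $n\in J_h$ with $n+N\notin J_h$. This removes at most $\sum_h2^he^{-\varepsilon2^h}<\infty$ from the series. For each large $h$, split the remaining dissent times in $J_h$ into residue classes modulo $N$, and keep a class with the largest sum of $e_n$. That class carries at least a fraction $1/N$ of the sum, so $\sum q_n=\infty$ over the kept times.

The corresponding intervals $\{n,\dots,n+N-1\}$ are disjoint. By Lemma 4 with parameter $\varepsilon/2$ and the conditional Borel–Cantelli lemma, almost surely $X_k[n]\ge\zeta$ infinitely often. ∎

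The next proposition expresses the criterion in terms of the drift $f$.

**Proposition 2.** *Assume (A1) and (A2), let the leader be drifting, and let $k\in\mathcal O$ have depth $d$. Then $X_k[n]\to0$ in mean square and in probability. In each of the following cases, $X_k[n]\to0$ almost surely if the stated condition holds, and $\limsup_nX_k[n]>0$ almost surely if it does not.*

*(a) If $d=\infty$, the condition is*

$$\sum_nf[n]e^{-\varepsilon/\alpha_n}<\infty\quad\text{for every }\varepsilon>0.$$

*(b) If $2\le d<\infty$ and $f[n]=O(n^{-\gamma})$ for some $\gamma>0$, the condition is*

$$\sum_nf[n]\exp\Big(-\frac\varepsilon{\alpha_n}L_{d-1}(1/\alpha_n)\Big)<\infty\quad\text{for every }\varepsilon>0.\tag{12}$$

*(c) If $1\le d\le\infty$ and $f[n]=(n+1)^{-\gamma}$ with $0<\gamma<1$, the condition is $\alpha_n=o(L_d(n)/\log n)$.*

*Proof.* By (2) and (3), the numbers $x_n=\boldsymbol v^T\mathbb E\boldsymbol Y[n]$ satisfy

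$$x_{n+1}\le(1-4c\alpha_n)x_n+\alpha_nf[n]\,\boldsymbol v^T\boldsymbol r.$$

Since $f[n]\to0$ and $\sum_n\alpha_n=\infty$, we get $x_n\to0$. The first claim follows from $\mathbb EX_k^2[n]\le x_n$.

The condition in (a) is (12) with $d=\infty$. Consider the random series

$$\sum_nA_1[n]\exp\Big(-\frac\varepsilon{\alpha_n}L_{d-1}(1/\alpha_n)\Big).\tag{13}$$

Its terms are independent and lie in $[0,1]$. Such a series converges almost surely if its mean is finite, and diverges almost surely otherwise [16]. Since $Z[n+1]\ge\alpha_n$ at dissent times, the series (5) dominates (13). Proposition 1 therefore gives the negative assertions in (a) and (b).

Now assume (12). Almost surely, (13) converges for all rational $\varepsilon>0$, and hence for all $\varepsilon>0$. We verify conditions 1 and 2 of Proposition 1.

*Case (a).* Here (5) and (13) coincide, so only condition 1 remains. Put $\mu_j=\mathbb Ep_j$, which tends to 0. Since $\alpha_n\le H_{j+1}$ on $I_j$ and $e^x-1\le2x$ on $[0,1]$, independence gives $\mathbb Ee^{p_j/H_{j+1}}\le e^{2\mu_j/H_{j+1}}$. By Lemma 1, for large $j$,

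$$\mathbb P(p_j\ge\varepsilon)\le\frac{4\mu_j}\varepsilon e^{-\varepsilon/(2H_{j+1})}.$$

By (9), these bounds are summable over irregular $j$. For regular $j$, (8) bounds them by $(4/\varepsilon)\sum_{n\in I_j}f[n]e^{-\varepsilon\kappa/(2\alpha_n)}$, which is summable by assumption. Thus $p_j\to0$ almost surely, and (7) applies.

*Case (b).* If $\inf_n\alpha_n>0$, convergence of (13) means that the leader dissents finitely often, and both conditions hold. So let $\alpha_n\to0$, and choose an integer $q>1/\gamma$. The probability that the leader dissents at least $q$ times in $[n-(\log n)^4,n]$ is $O(n^{-q\gamma}(\log n)^{4q})$, which is summable. Almost surely, then,

$$\text{for all large }n,\text{ the leader dissents fewer than }q\text{ times in }[n-(\log n)^4,n].\tag{14}$$

Fix an integer $W\ge1$, and cut $I_j$ into consecutive pieces of $W$ times, the last possibly shorter. For large $j$, each piece contains fewer than $q$ dissents of the leader. Every step outside the first piece is at most the average step of the preceding piece. Hence $p_j\le q\alpha_{n_j}+2q/W$. As $W$ is arbitrary, $p_j\to0$, which gives condition 1. This part of the argument does not use (12).

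For condition 2, we split the terms of (5) into three groups.

* The terms with $\alpha_n\le(\log n)^{-2}$ are at most $e^{-\varepsilon(\log n)^2}$, and so are summable.
* The first $4^h$ times of the intervals $J_h$ contribute at most $\sum_h4^he^{-\varepsilon2^h}<\infty$.
* For every other large $n\in J_h$, we have $n-4^h\in J_h$ and $4^h\le\alpha_n^{-2}<(\log n)^4$.

For $n$ in the third group, (14) gives

$$Z[n+1]\le q2^{-h}+(1-2^{-h-1})^{4^h}\le q2^{-h}+e^{-2^{h-1}}\le(2q+4)\alpha_n.$$

By (4), these terms are bounded by those of (13) with the parameter $\varepsilon/(2q+4)$. This proves (b).

*Case (c).* First let $d=1$. If $\alpha_n\to0$, we have just shown that $Z[n]\to0$ almost surely. Otherwise $\limsup_nZ[n]\ge\inf_n\alpha_n>0$ almost surely, because $\sum_nf[n]=\infty$.

For $d\ge2$, put $\phi(x)=xL_{d-1}(x)$. The terms of (12) are non-increasing in $n$, so convergence forces $n^{1-\gamma}e^{-\varepsilon\phi(1/\alpha_n)}\to0$. If this holds for every $\varepsilon$, then $\phi(1/\alpha_n)/\log n\to\infty$. Conversely, this limit implies (12). Finally, $\phi$ is increasing, and $\phi(C\log n/L_d(n))\sim C\log n$ for every $C>0$. The limit is therefore equivalent to $\alpha_n=o(L_d(n)/\log n)$. ∎

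For example, take a directed path starting at the leader, with $f$ as in (c) and $\alpha_n\sim L_{D+1}(n)/\log n$ for some $D\ge1$. Almost surely, the opinions of the first $D$ followers converge to 0 and those of the others do not.

The last proposition concerns a constant step $\alpha$. Write $\beta=1-\alpha$. A *history* of length $R$ is a list $\boldsymbol a[0],\dots,\boldsymbol a[R-1]$ in $\{0,1\}^K$. Inserting it into (2), starting from $\boldsymbol y[0]=\mathbf 0$, produces opinions $\boldsymbol y[s]$ and an *endpoint* $\boldsymbol y[R]$. The history is *feasible* if, for $k\in\mathcal O$, we have $a_k[s]=1$ only when $y_k[s]>0$. Its *cost* is $\sum_sa_1[s]$. Let $\Gamma_q$ be the closure of the set of endpoints of feasible histories of cost at most $q$. In particular, $\Gamma_0=\{\mathbf 0\}$.

**Proposition 3.** *Assume (A2), let $\alpha_n\equiv\alpha\in(0,1)$, and let the leader drift with non-increasing $f$. Let $m\in\{0,1,\dots,\infty\}$ be the number of positive integers $q$ with $\sum_nf[n]^q=\infty$. Almost surely, the set of limit points of $\boldsymbol Y[n]$ equals $\Gamma_m$.*

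*In particular, for $k\in\mathcal O$, almost surely $\liminf_nX_k[n]=0$. The upper limit is 0 if $m=0$ and 1 if $m=\infty$. For $1\le m<\infty$,*

$$\limsup_nX_k[n]=1-\inf_{i\ge m}\Big\{t_{k1}\big(\beta^{m-1}-\alpha\beta^{i-1}\big)+\sum_{l\in\mathcal O}t_{kl}\beta^{\max\{i-\ell_l,0\}}\Big\},\tag{15}$$

*where $i$ ranges over the integers.*

One inclusion follows from the next lemma.

**Lemma 5.** *Under the assumptions of Proposition 3, fix $R\ge1$. Almost surely, for all large $n$, some feasible history of length $n$ and cost at most $m$ agrees with the actual actions at times $n-R,\dots,n-1$.*

*Proof of Proposition 3.* The endpoint of the history in Lemma 5 is within $\beta^R$ of $\boldsymbol Y[n]$ in the maximum norm. Since $R$ is arbitrary, almost surely every limit point lies in $\Gamma_m$.

Conversely, fix a feasible history of length $R$ and cost $q\le m$, and fix $\delta\in(0,1/2]$. The matrix $\boldsymbol M=\beta\boldsymbol I+\alpha\boldsymbol Q$ has spectral radius below 1, and

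$$\mathbb E[\boldsymbol Y[n+N]\mid\mathcal F_n]=\boldsymbol M^N\boldsymbol Y[n]+\alpha\sum_{s=0}^{N-1}f[n+s]\,\boldsymbol M^{N-1-s}\boldsymbol r.$$

By Markov's inequality, we can fix $N\ge1$ so that, for all large $n$, the event $\|\boldsymbol Y[n+N]\|_\infty\le\delta$ has probability at least $1/2$ given $\mathcal F_n$.

Suppose this event occurs and the agents then follow the first $s$ steps of the history. Agent $l\in\mathcal O$ then has opinion $y_l[s]+\beta^sX_l[n+N]$. Since $y_l[s]\le1-\beta^s$, this opinion lies in $[y_l[s],1-\beta^s/2]$. By feasibility, every required ordinary action has probability bounded below independently of $n$.

The two stages together therefore succeed with conditional probability at least $c_0f[n+N+R]^q$ for large $n$, where $c_0>0$ is a constant and $0^0=1$. Success gives $\|\boldsymbol Y[n+N+R]-\boldsymbol y[R]\|_\infty\le\delta$. Since $f$ is non-increasing and $q\le m$, these lower bounds have infinite sum over the multiples $n$ of $N+R$. So success almost surely occurs infinitely often. Taking countably many $\delta$ and all histories shows that the limit set, which is closed, contains $\Gamma_m$.

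It remains to maximize coordinate $k$ over $\Gamma_m$. Let $1\le m<\infty$, and suppose that the leader first dissents $i$ steps before the end of a feasible history. Agent $l$ cannot dissent until $\ell_l$ steps later. It is feasible for every ordinary agent to dissent at all times from its earliest possible time onward. The largest contribution of $l$ to coordinate $k$ is thus $t_{kl}(1-\beta^{\max\{i-\ell_l,0\}})$.

If $i\ge m$, the leader's other dissents are best placed at the last $m-1$ times. The leader then contributes $t_{k1}(1-\beta^{m-1}+\alpha\beta^{i-1})$. If $i<m$, no contribution exceeds its value at $i=m$. This proves (15). Letting $i\to\infty$ shows that the maximum is at least $1-\beta^{m-1}$. Since $\Gamma_\infty$ contains every $\Gamma_m$, its maximum is 1. ∎

If $m\ge1$, every ordinary agent who does not trust the leader directly thus has lower limit 0 and upper limit 1. If instead all ordinary agents trust the leader and $1\le m<\infty$, then (15) reduces to

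$$\limsup_nX_k[n]=1-\beta^{m-1}\min\{t_{k1},\,1-\alpha t_{k1}\}.\tag{16}$$

## V. A Remark on Table I in [7]

Table I in the arXiv version of [7] lists almost sure convergence for a "stubborn or drifting agent" and refers to Corollary 1 there. That corollary is stated for a stubborn agent. The discussion before it also covers a leader who updates on its own past actions. Neither is a general drifting agent in the sense of [6], and the entry should not be read as covering one.

For a counterexample, take $K=2$, $t_{21}=t_{22}=\alpha=1/2$, and $f[n]=(n+1)^{-\gamma}$ with $0<\gamma\le1$. All assumptions of [6, Proposition 3] hold, and $m=\lfloor1/\gamma\rfloor$. By Proposition 3 and (16), almost surely

$$\liminf_nX_2[n]=0,\qquad\limsup_nX_2[n]=1-2^{-\lfloor1/\gamma\rfloor}.$$

## VI. Extensions, Open Problems and Conclusions

Under (A1) and (A2), a drifting agent always produces herding in probability. Almost sure herding depends on how easily the network amplifies an occasional dissent, and Proposition 1 shows that depth alone measures this. The following questions are not settled here:

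* What is the criterion when the steps are not monotone?
* At finite depth, is there an explicit series in $f$ for drifts that decay more slowly than every power? Proposition 1 covers these drifts only path by path.
* What is the limit set when herding fails and the steps vanish, or when $f$ is not monotone?

## Appendix

*Proof of Lemma 1.* Note that $x\ge0$. Markov's inequality for $e^W-1$, followed by convexity of the exponential, gives

$$\mathbb P(W\ge y)\le\frac{e^x-1}{e^y-1}\le\frac{2x}y\cdot\frac{e^{y/2}-1}{e^y-1}\le\frac{2x}ye^{-y/2}.\qquad∎$$

*Proof of Lemma 2.* For non-negative weights $(u_l)_{l\in\mathcal O}$, write $U=\sum_lu_l$, and write $\theta_l=\sum_{i\in\mathcal O}u_it_{il}$ for $1\le l\le K$. We first show that there is $\eta_0>0$ such that, for all small $g$, some weights satisfy

$$e^{\theta_l}-1\le(1-c)u_l\ \ (l\in\mathcal O),\qquad U\le g^{-1/2},\qquad u_k\ge\eta_0L_{d-1}(1/g).\tag{17}$$

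If $d=\infty$, take $\boldsymbol u=\eta_0\boldsymbol v$. By (3), $\theta_l\le(1-4c)u_l$. For small $\eta_0$ we then have $e^{\theta_l}-1\le(1+c)\theta_l\le(1-c)u_l$. The other two requirements hold for small $g$.

If $d<\infty$, define

$$\xi_1=\frac1{K\sqrt g},\qquad\xi_{i+1}=\frac1K\log\frac{\xi_i}2\quad(1\le i<d).$$

As $g\to0$, we have $\xi_2\sim L(1/g)/(2K)$ and $\xi_i\sim L_{i-1}(1/g)/K$ for $i\ge3$. For small $g$, therefore,

$$\xi_1\ge\dots\ge\xi_d\ge L_{d-1}(1/g)/(3K).$$

Set $u_l=\xi_{d_l}$ if $d_l\le d$, and $u_l=0$ otherwise. Any agent who trusts $l$ has depth at least $d_l+1$. So $\theta_l=0$ if $d_l\ge d$. If $d_l=i<d$, then $e^{\theta_l}\le e^{K\xi_{i+1}}=u_l/2$. Finally $U\le K\xi_1$, which proves (17) with $\eta_0=1/(3K)$.

Now put $V[s]=\sum_{l\in\mathcal O}u_lX_l[s]$ and $\lambda_s=w_{s-1}/a$ for $0\le s\le n$. For $s<n$ we have $\lambda_s=(1-c\alpha_s)\lambda_{s+1}$, and $x_s:=\alpha_s\lambda_{s+1}\le1$. By convexity and (17), for $l\in\mathcal O$,

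$$\mathbb E[e^{x_s\theta_lA_l[s]}\mid\mathcal F_s]=1+X_l[s](e^{x_s\theta_l}-1)\le\exp\big(x_s(1-c)u_lX_l[s]\big).$$

Conditional independence and $\theta_1\le U$ give

$$\begin{aligned}\mathbb E[e^{\lambda_{s+1}V[s+1]}\mid\mathcal F_s]&\le\exp\big(\lambda_{s+1}(1-\alpha_s)V[s]+x_s(1-c)V[s]+x_sUA_1[s]\big)\\&=\exp\big(\lambda_sV[s]+x_sUA_1[s]\big).\end{aligned}$$

Iterating, with $\lambda_n=1/a$ and $V[0]\le U$, we obtain $\mathbb Ee^{V[n]/a}\le e^{Ug/a}\le e^{\sqrt g/a}$.

Put $\eta=\varepsilon\eta_0/2$ and require $g_0\le\eta^2$. The event $X_k[n]\ge\varepsilon$ implies $V[n]\ge2\eta L_{d-1}(1/g)$. The claim follows from Lemma 1 with $W=V[n]/a$, $x=\sqrt g/a$ and $y=2\eta L_{d-1}(1/g)/a$. ∎

*Proof of Lemma 3.* Given $n$, choose $n'>n$ with $1\le\sum_{s=n}^{n'-1}\alpha_s\le2$. By (2) and (6), we have $X_l[s]\ge bX_l[n]$ for $n\le s<n'$, and

$$X_k[n']\ge bt_{kl}\sum_{s=n}^{n'-1}\alpha_sA_l[s].$$

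Let $S_i=\sup_{s\ge i}X_k[s]$. For $n\ge i$ it follows that

$$b^2t_{kl}X_l[n]\le\mathbb E[X_k[n']\mid\mathcal F_n]\le\mathbb E[S_i\mid\mathcal F_n].$$

The variable $S_i$ is bounded and measurable with respect to $\sigma(\bigcup_n\mathcal F_n)$. By Lévy's martingale convergence theorem [16], the right side tends almost surely to $S_i$ as $n\to\infty$. Now let $i\to\infty$. ∎

*Proof of Lemma 4.* Put $\nu=b\tau/2$. All steps at times $n,\dots,n+N$ lie in $(1/(2N),1/N]$. By (6), a dissent during this period adds at least $\nu/N$ to the opinion of each ordinary agent who trusts the dissenter, at every later time up to $n+N$.

Choose $\delta\in(0,1/(4K)]$ so small that $4K\delta B\le\varepsilon$, where $B=1+\log(1/(\nu\delta))$. Choose $h_0$ so that, for $h\ge h_0$,

$$\delta N\ge L(2N),\qquad K\log(N/\nu)\le\varepsilon N/2.$$

We specify a schedule that starts at time $n+1$ and requires one named agent to dissent at each step. All other actions are unrestricted. The schedule will have fewer than $N$ steps and will force $X_k[n+N]\ge\zeta:=\nu\delta$.

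*Finite depth.* Take a walk $1,k_1,\dots,k_d=k$. Put $z_1=1/Z[n+1]\in[1,2N]$ and $z_{i+1}=L(z_i)$, so that $z_d=L_{d-1}(1/Z[n+1])$. Define

$$m_i=\lceil\delta N/z_{i+1}\rceil\quad(1\le i\le d-2),\qquad m_{d-1}=\lceil\delta N\rceil.$$

The numbers being rounded are at least 1, so rounding at most doubles them. Require $k_1$ to dissent $m_1$ times in a row, then $k_2$ to dissent $m_2$ times, and so on up to $k_{d-1}$. This takes at most $2K\delta N<N$ steps and gives $X_k[n+N]\ge\nu m_{d-1}/N\ge\nu\delta$.

During its turn, $k_i$ has opinion at least $\nu\delta/z_i$. For $i=1$ this follows from $X_{k_1}[n+1]\ge\tau Z[n+1]$ and (6). For $i\ge2$ it follows from $m_{i-1}\ge\delta N/z_i$. The negative logarithm of the conditional probability of the schedule is therefore at most

$$\sum_{i=1}^{d-1}m_i\log\frac{z_i}{\nu\delta}\le B\sum_{i=1}^{d-1}m_iz_{i+1}\le2\delta BN(d-2+z_d)\le\varepsilon Nz_d.$$

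*Infinite depth.* Let $\mathcal S$ be the set of agents of infinite depth. It contains $k$, and every member of $\mathcal S$ trusts a member of $\mathcal S$. Put $R=\lceil\delta N\rceil\le2\delta N$. In round 0, all ordinary agents dissent one at a time, in order of distance from the leader. In each of the rounds $1,\dots,R$, the members of $\mathcal S$ dissent one at a time. This takes at most $(K-1)(R+1)<N$ steps and gives $X_k[n+N]\ge\nu R/N\ge\nu\delta$.

Since $A_1[n]=1$, each required dissent in round 0 has conditional probability at least $\nu/N$. In round $i\ge1$, the corresponding bound is $\nu i/N$. Using $R!\ge(R/e)^R$, the schedule has conditional probability at least

$$\Big(\frac\nu N\Big)^K\Big(R!\,\frac{\nu^R}{N^R}\Big)^K\ge\Big(\frac\nu N\Big)^K\Big(\frac{\nu\delta}e\Big)^{2K\delta N}\ge e^{-\varepsilon N}.\qquad∎$$

*Proof of Lemma 5.* The claim concerns only the law of the actions, so we may choose how to construct them. Solving (2) gives

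$$X_k[n]=\beta^nX_k[0]+\sum_{s<n}\sum_{l=1}^K\alpha\beta^{n-1-s}t_{kl}A_l[s].\tag{18}$$

Draw the leader's actions first. Independently, let each site $(k,n)$ with $k\in\mathcal O$ choose the *parent* $(l,s)$, where $s<n$, with probability $\alpha\beta^{n-1-s}t_{kl}$, and copy the parent's action. With the remaining probability $\beta^n$, the site has no parent and takes an independent $\mathrm{Bernoulli}(X_k[0])$ action. By (18), this produces the correct law.

Following parents from a site traces its *ancestral line*. The line ends at a *root*, which is either a leader site or a parentless ordinary site. Read backward one time unit at a time, the line stays at agent $k$ with probability $\beta$ and jumps to $l$ with probability $\alpha t_{kl}$. Hence the line from $(k,n)$ avoids the leader for $s\le n$ time units with probability $(\boldsymbol M^s\mathbf 1)_k$, where $\boldsymbol M=\beta\boldsymbol I+\alpha\boldsymbol Q$.

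For $n\ge R$, consider the window of the $KR$ sites at times $n-R,\dots,n-1$. If all their roots are leader sites, let $n-D_n$ be the earliest root time. Otherwise put $D_n=n+1$. A union bound gives $\mathbb P(D_n>R+s)\le KR\|\boldsymbol M^s\|_\infty$. So there are $C<\infty$ and $\rho\in(0,1)$ with $\mathbb P(D_n\ge s)\le C\rho^s$ for all $n$ and $s$. In particular, almost surely $D_n\le n$ for all large $n$.

Suppose that $m<\infty$. Let $E_n$ be the event that $D_n\le n$ and that at least $m+1$ distinct roots of the window are dissents. There are at most $KR$ roots, and their positions are independent of the leader's actions. Since $f$ is non-increasing,

$$\sum_n\mathbb P(E_n)\le2^{KR}C\sum_n\sum_{s=0}^n\rho^sf[n-s]^{m+1}\le\frac{2^{KR}C}{1-\rho}\sum_nf[n]^{m+1}<\infty.$$

Thus, whether $m$ is finite or not, almost surely for all large $n$ every root of the window is a leader site, and at most $m$ of these roots are dissents.

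For such an $n$, assign action 1 to all sites on the ancestral lines of the window's dissents, and action 0 to all other sites before time $n$. Every ordinary dissent in this history is preceded by a dissent of a trusted agent, so the history is feasible. Its cost is at most $m$. Actual actions are constant along ancestral lines, so the history agrees with them on the window. ∎
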